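# A SHARP INERTIA BOUND ON THE NUMBER OF BRANCHES OF A NONNEGATIVE EQUILIBRIUM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs in $n$ variables with the constraint $x^TQx=0$, $x\ge0$, where $Q$ is symmetric and entrywise nonnegative. This constraint splits into convex branches. For matrices with at most $p$ positive and $k$ negative eigenvalues ($p\ge1$ and $k\ge2$ fixed), we prove that the largest number of branches is $\Theta(n^t)$, where $t=\min\{p,\lfloor k/2\rfloor\}$. For rank at most $3t$ and large $n$, we find the exact maximum and all extremal matrices. It follows that $O(n^{t+1/2}L)$ Newton iterations solve the problem globally, $L$ being the input size. Under the strong exponential time hypothesis, for $t\ge3$ and $\delta>0$, no algorithm finds a stationary point in time $O(n^{t-\delta})$, even when every feasible point is strictly complementary.

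**Keywords.** Equilibrium constraints, inertia, maximal independent sets, complexity lower bounds.

## 1. Introduction

The feasible set of a program with linear equilibrium constraints is a finite union of polyhedra [7]. With a convex objective each polyhedron is easy to treat, and the difficulty lies in their number. Benouahboun and Mansouri [3] considered the form

$$(CQPEC)\quad\begin{cases}\text{Minimize }\ \frac12x^TGx+d^Tx\\ \text{s.t. }\ Ax=b,\quad x^TQx=0,\quad x\ge0,\end{cases}$$

where $G$ is positive semidefinite, $A$ has full row rank, and the symmetric $n\times n$ matrix $Q$ satisfies $Qx\ge0$ for all $x\ge0$. They call this last property co-positivity. It means that the entries of $Q$ are nonnegative, and we assume it throughout.

**Definition 1.** A *branch* of $Q$ is an inclusion-maximal set $I\subseteq\{1,\dots,n\}$ such that $Q_{ij}=0$ for all $i,j\in I$. We write $N(Q)$ for the number of branches, $p(Q)$ and $k(Q)$ for the numbers of positive and negative eigenvalues, and

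$$t(Q)=\min\{p(Q),\lfloor k(Q)/2\rfloor\}.$$

The result of [3] is a bound of $O(\sqrt nL)$ Newton iterations under three assumptions. The third assumption lets the logarithmic barrier dominate the curvature of $Q$. As stated, however, it cannot be satisfied (Remark 1). We therefore keep the other two and ask what can be achieved when only the inertia of $Q$ is bounded.

The answer is governed by $t(Q)$. If $t(Q)\le t$ and $1\le t\le n$, there are at most $4(48n/t)^t$ branches, and an example satisfying the two assumptions has about $(n/t)^t$. In terms of the rank $r$, the exact exponent is $\lfloor r/3\rfloor$. Under the strong exponential time hypothesis, the exponent of the best running time is $t$ up to an additive absolute constant.

Branches are maximal independent sets of a graph, so $N(Q)\le3^{n/3}$ by the theorem of Moon and Moser [10]. The bound of Balas and Yu [2] for graphs without large induced matchings gives $N(Q)=O(n^{2\min\{p,k\}})$. The isotropic subspace argument behind Cvetković's inertia bound [5] improves this to $O(n^{\min\{p,k\}})$. We know of no better earlier estimate. Our theorem halves the contribution of $k$ and shows that the resulting exponent is best possible.

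Few negative eigenvalues do not help in this way for general matrices. Quadratic programming is NP-hard with one [12], and testing copositivity in the usual sense is co-NP-complete with two [18].

The proof projects the zeros of $x^TQx$ onto the negative eigenspace and counts the cones obtained. The count is a form of the Grünbaum–Kalai–Sarkaria inequality, which was proved by Adiprasito [1]. We claim no novelty for that inequality, but we prove the version we need, with an explicit constant.

Section 2 gives two examples and Section 3 the assumptions and notation. The algorithm is in Section 4, the upper bounds are in Section 5, and the lower bounds are in Section 6. Section 7 treats a small instance. Three lemmas are proved in the annex.

## 2. Some examples of $(CQPEC)$

### 2.1. Complementary pairs

The conditions $x_ix_{\ell+i}=0$ for $1\le i\le\ell$ correspond to $\ell$ diagonal blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Here $p(Q)=k(Q)=\ell$ and $N(Q)=2^\ell$. The applications in [3] are of this type.

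### 2.2. Multiple choice constraints

Let $E_M$ be the $M\times M$ matrix with entries $(i-j)^2$. For $x\ge0$, the equation $x^TE_Mx=0$ says that at most one coordinate is positive. Since

$$x^TE_Mx=2\Big(\sum_i x_i\Big)\Big(\sum_i i^2x_i\Big)-2\Big(\sum_i ix_i\Big)^2,$$

we have $p(E_M)\le1$ and $k(E_M)\le2$ for every $M$.

Let $1\le t\le n$. Call a partition $n=n_1+\dots+n_t$ *balanced* if its parts differ by at most one. For this partition put

$$\Pi(n,t)=n_1\cdots n_t,\qquad E_{n,t}=E_{n_1}\oplus\dots\oplus E_{n_t}.$$

Then

$$p(E_{n,t})\le t,\qquad k(E_{n,t})\le2t,\qquad N(E_{n,t})=\Pi(n,t)\ge\lfloor n/t\rfloor^t.\tag{1}$$

## 3. Preliminaries

Following [3], let

$$T=\{(x,y,z,\beta):\ Ax=b,\ A^Ty-Gx-\beta Qx+z=d,\ x\ge0,\ z\ge0,\ \beta\ge0\}.$$

A point $x$ is *stationary* if $x^TQx+x^Tz=0$ for some $(x,y,z,\beta)\in T$. The method of [3] stops when this sum is below a tolerance. It starts from a pair $(x^0,y^0)$ with

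$$Ax^0=b,\qquad x^0>0,\qquad x_i^0[A^Ty^0]_i=1\ \text{ for all } i.\tag{2}$$

**Assumptions of [3].**

(a) Some $w$ satisfies $A^Tw>0$ and $b^Tw>0$.

(b) At every feasible point, $x_i>0$ holds exactly when $[Qx]_i=0$.

(c) The component $\beta$ is bounded on $T$ by a prescribed constant.

**Remark 1.**

(i) Suppose that (a) holds and that $Ax=b$ has a solution $x\ge0$. Take any $\beta\ge0$ and put $y=-\tau w$. Then $z=d+Gx+\beta Qx+\tau A^Tw$ is positive for large $\tau$, so (c) fails.

(ii) Condition (2) implies (a) with $w=y^0$, because $b^Ty^0=n$.

(iii) Our upper bounds use none of the three assumptions.

We write $[n]=\{1,\dots,n\}$, and $e_I$ for the indicator vector of $I$. A vector $x\ge0$ satisfies $x^TQx=0$ if and only if its support lies in a branch.

Call $Q$ *pruned* if it has zero diagonal and no zero column. An index with $Q_{ii}>0$ lies in no branch, and an index with a zero column lies in all of them. Deleting the first kind and then the second gives a pruned principal submatrix with the same number of branches. Neither $p$ nor $k$ increases. The empty matrix has one branch.

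Put $\Gamma(u)=\{u\}\cup\{j:Q_{uj}>0\}$, and let $Q^u$ be the principal submatrix on $[n]\setminus\Gamma(u)$. Finally, let $\Pi^*(n,t)$ be the largest product of at most $t$ positive integers with sum at most $n$, the empty product being $1$.

**Lemma 1.** *Let $1\le t\le n$.*

(i) *$\Pi^*(n,t)\le(3n/t)^t$.*

(ii) *If $n\ge3t$, then $\Pi^*(n,t)=\Pi(n,t)$.*

(iii) *If $n\ge4t$, the balanced partition of $n$ into $t$ parts is the only maximizer. In particular $\Pi^*(n-1,t)<\Pi^*(n,t)$.*

*Proof.* A product of $j$ factors, $1\le j\le t$, is at most $(n/j)^j=(n/t)^j(t/j)^j\le(n/t)^t\exp(t)$. This gives (i).

For $n\ge3t$, a maximizer has sum $n$. If it has fewer than $t$ factors, one of them is some $a\ge4$, and $a\ge5$ when $n\ge4t$. Replacing $a$ by $2$ and $a-2$ does not decrease the product, and increases it if $a\ge5$. If two factors differ by at least two, moving them closer increases the product. This gives (ii) and (iii). □

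**Lemma 2.** *If $Q$ is pruned, then $p(Q^u)\le p(Q)-1$ for every index $u$.*

*Proof.* Otherwise $Q$ is positive definite on a subspace $H$ of dimension $p(Q)$ whose vectors vanish on $\Gamma(u)$. Let $H'$ be the $Q$-orthogonal complement of $H$. Then $\mathbb R^n=H\oplus H'$ and $Q$ is negative semidefinite on $H'$. The unit vector $e_u$ lies in $H'$ and $e_u^TQe_u=0$, so $e_u$ is also $Q$-orthogonal to $H'$. Hence $Qe_u=0$, a contradiction. □

## 4. The algorithm

We use two known results. The maximal independent sets of a graph on $n$ vertices can be listed with $O(n^3)$ operations per set [14]. A convex quadratic program of input size $L$ can be solved with $O(\sqrt nL)$ Newton iterations and $O(n^3L)$ arithmetic operations [9].

**ALGORITHM**

- **Step 0:** form the graph on $\{i:Q_{ii}=0\}$ whose edges are the pairs with $Q_{ij}>0$.
- **Step 1:** list its maximal independent sets, which are the branches.
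- **Step 2:** for each branch $I$, minimize the objective subject to $Ax=b$, $x\ge0$ and $x_i=0$ for $i\notin I$.
- **Step 3:** return the best outcome.

This solves $(CQPEC)$ globally, and its cost is determined by $N(Q)$.

## 5. The number of branches

Our main result is the following.

**Theorem 3.** *Let $Q$ be a symmetric, entrywise nonnegative $n\times n$ matrix, and let $1\le t\le n$.*

(i) *If $t(Q)\le t$, then $N(Q)\le4(48n/t)^t$.*

(ii) *If $p(Q)\le t$ and $n\ge3t$, then $N(Q)\le\Pi(n,t)$.*

(iii) *If $\operatorname{rank}Q\le3t$ and $n$ is large enough in terms of $t$, then $N(Q)\le\Pi(n,t)$. Equality holds if and only if, after a permutation of the indices, $Q$ is a direct sum of $t$ blocks of balanced orders, each of the form*

$$\big(\omega_i\omega_j(\tau_i-\tau_j)^2\big)_{i,j}\tag{3}$$

*with positive $\omega_i$ and distinct real $\tau_i$.*

By (1), parts (ii) and (iii) are exact, and part (i) is sharp up to a factor $c^t$ with $c$ absolute.

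The proof rests on three lemmas, whose proofs are in the annex. The first adapts a branching argument known for maximal independent sets [4, 16].

**Lemma 4.** *If $p(Q)\le t$, then $N(Q)\le\Pi^*(n,t)$. If equality holds with $t\ge1$ and $n\ge4t$, then $Q$ is, up to permutation, a direct sum of $t$ blocks of balanced orders, each with zero diagonal and positive off-diagonal entries.*

A *complex* on $[n]$ is a family $\Sigma$ of subsets, called *faces*, that is closed under taking subsets. Singletons need not be faces. We say that $\Sigma$ is a *fan in $\mathbb R^k$* if some linear map $C:\mathbb R^n\to\mathbb R^k$ is injective on $\{x\ge0:\operatorname{supp}x\in\Sigma\}$.

**Lemma 5.** *If $Q$ is nonempty and pruned, and $k(Q)\le k$, then some complex on $[n]$ is a fan in $\mathbb R^k$ and has at least $N(Q)$ nonempty faces.*

**Lemma 6.** *Let $k\ge1$ and $n\ge\lfloor k/2\rfloor$. A complex on $[n]$ that is a fan in $\mathbb R^k$ has at most $4^k\binom n{\lfloor k/2\rfloor}$ nonempty faces.*

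*Proof of Theorem 3.* Prune $Q$. If nothing remains, then $N(Q)=1$. Otherwise apply Lemma 5 and regard the result as a complex on $[n]$. In both cases, by Lemma 6,

$$N(Q)\le4^k\binom n{\lfloor k/2\rfloor}\qquad\text{whenever } k\ge\max\{1,k(Q)\} \text{ and } n\ge\lfloor k/2\rfloor.\tag{4}$$

(i) Either $p(Q)\le t$ or $k(Q)\le2t+1$. In the first case use Lemmas 4 and 1(i). In the second use (4) with $k=2t+1$, together with $\binom nt\le(3n/t)^t$.

(ii) This follows from Lemmas 4 and 1(ii).

(iii) If $p(Q)>t$, then $k(Q)\le2t-1$. By (4), $N(Q)\le4^{2t-1}\binom n{t-1}$, which is smaller than $\Pi(n,t)$ for large $n$. If $p(Q)\le t$, the inequality is (ii).

Suppose that equality holds. Then $p(Q)\le t$, and Lemma 4 gives $t$ blocks, each of order at least four. A $3\times3$ principal submatrix of a block has trace zero and positive determinant. It therefore has one positive and two negative eigenvalues. Since the total rank is at most $3t$, the same is true of each whole block.

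The entries of a block can thus be written $g_ig_j-c_i^Tc_j$ with $g_i\in\mathbb R$ and $c_i\in\mathbb R^2$. The zero diagonal gives $\|c_i\|=|g_i|$, and $g_i\ne0$ because no column vanishes. Write $c_i=g_i(\cos\phi_i,\sin\phi_i)$, rotating the plane so that all $\phi_i\in(-\pi,\pi)$. The entries become

$$2g_ig_j\sin^2\big((\phi_i-\phi_j)/2\big).$$

They are positive for $i\ne j$. So the $\phi_i$ are distinct and the $g_i$ have a common sign, which we may take positive. This is (3) with $\omega_i=\sqrt2\,g_i\cos^2(\phi_i/2)$ and $\tau_i=\tan(\phi_i/2)$.

Conversely, such a direct sum has rank at most $3t$ and has $\Pi(n,t)$ branches, as in Section 2.2. □

Combining Theorem 3 with (1) determines the exponent.

**Corollary 7.** *Fix $p\ge1$, $k\ge2$ and $r\ge3$. Among symmetric nonnegative matrices of order $n$, the maximum of $N(Q)$ is*

(i) *$\Theta\big(n^{\min\{p,\lfloor k/2\rfloor\}}\big)$ under the conditions $p(Q)\le p$ and $k(Q)\le k$;*

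(ii) *$\Theta\big(n^{\lfloor r/3\rfloor}\big)$ under the condition $\operatorname{rank}Q\le r$.*

*Proof.* Take $t=\min\{p,\lfloor k/2\rfloor\}$ in (i) and $t=\lfloor r/3\rfloor$ in (ii). The matrix $E_{n,t}$ is admissible. Every admissible $Q$ has $t(Q)\le t$; in (ii) this follows from $3t(Q)\le p(Q)+k(Q)$. □

**Corollary 8.** *For fixed $t\ge1$, the algorithm solves every instance with $t(Q)\le t$ globally, in $O(n^{t+1/2}L)$ Newton iterations and $O(n^{t+3}L)$ arithmetic operations.*

*Proof.* Multiply the costs in Section 4 by the bound of Theorem 3(i). □

The algorithm sees only the zero pattern of $Q$. So it is enough that some symmetric nonnegative matrix $Q'$ with this pattern has $t(Q')\le t$, and $Q'$ need not be known.

## 6. Lower bounds

We first show that assumptions (a) and (b) do not lower the exponent.

**Proposition 9.** *For $1\le t<n$ there are constraints satisfying* (a) *and* (b)*, with $p(Q)\le t$ and $k(Q)\le2t$, whose feasible set consists of $\Pi(n,t)$ points. All these points are stationary, whatever the objective.*

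*Proof.* Take $Q=E_{n,t}$ and require the coordinates in each block to sum to one. Then (a) holds with $w=(1,\dots,1)^T$.

A feasible point $x$ selects one index in each block. The vector $Qx$ vanishes at the selected indices and is positive elsewhere, which is (b). Let $y_j$ be the component of $Gx+d$ at the index selected in block $j$. Then $z=Gx+d+\beta Qx-A^Ty$ vanishes on the support of $x$ and is nonnegative for large $\beta$. □

The next bound applies to all algorithms. The *strong exponential time hypothesis* (SETH) [6] asserts that no $\gamma>0$ allows $q$-SAT on $\nu$ variables to be solved in time $O(2^{(1-\gamma)\nu})$ for every fixed $q$. Our reduction groups the Boolean variables as in [13].

**Theorem 10.** *Assume SETH, and fix an integer $t\ge3$ and $\delta>0$. Consider the feasible instances of $(CQPEC)$ such that*

- *$G=0$, $d=0$, $p(Q)\le t$ and $k(Q)\le2t$;*
- *assumptions* (a) *and* (b) *hold, and a pair satisfying* (2) *is supplied;*
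- *all entries are rationals with $O(\log n)$ bits.*

*No algorithm finds, on all these instances and in time $O(n^{t-\delta})$, a point with*

$$Ax=b,\qquad x\ge0,\qquad x^TQx\le1/5.\tag{5}$$

*In particular, none finds a stationary point in that time.*

*Proof.* We may assume $\delta<1$. Take a $q$-SAT formula with distinct nonempty clauses, and add unused variables so that $t$ divides $\nu$. Split the variables into $t$ equal groups, and number the $M=2^{\nu/t}$ assignments of each group.

For a clause $c$, let $J_c$ be the set of pairs $(j,i)$ such that assignment $i$ of group $j$ makes a literal of $c$ true. Then $|J_c|\ge M/2$, so

$$\alpha_c:=|J_c|/M-1/4\ge1/4.$$

Introduce nonnegative variables $x_{j,i}$, $u_c$ and $u_{c,h}$ for $1\le h\le4t$, with the equations

$$\sum_{i=1}^Mx_{j,i}=1,\qquad\sum_{(j,i)\in J_c}x_{j,i}-u_c=\frac14,\qquad u_c+u_{c,h}=(4t+1)\alpha_c.\tag{6}$$

These equations are linearly independent. Let $Q$ have a block $E_M$ for each group and be zero elsewhere. Then $p(Q)\le t$ and $k(Q)\le2t$.

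*Starting point.* Put $x_{j,i}=1/M$, $u_c=\alpha_c$ and $u_{c,h}=4t\alpha_c$. Give the three kinds of equations in (6) the multipliers $M$, $0$ and $1/(4t\alpha_c)$. The corresponding components of $A^Ty^0$ are $M$, $1/\alpha_c$ and $1/(4t\alpha_c)$. Thus (2) holds, and so does (a).

*Feasible points.* A feasible point selects one assignment in each group. Then $u_c+1/4$ is the number of groups satisfying $c$, so the combined assignment satisfies the formula. Conversely, a satisfying assignment gives $3/4\le u_c\le t-1/4$ and $u_{c,h}\ge1/2$, hence a feasible point. The variables with zero rows in $Q$ are therefore positive at every feasible point, and (b) follows as in Proposition 9.

*Rounding.* Let a point satisfy (5), and let $m_j=\max_i x_{j,i}$. The off-diagonal entries of $E_M$ are at least one, so

$$\sum_j(1-m_j)\le\sum_j\Big(1-\sum_i x_{j,i}^2\Big)\le\frac15.$$

Each group therefore has one coordinate above $1/2$, and all remaining coordinates $x_{j,i}$ sum to at most $1/5$. By (6), every $J_c$ carries mass at least $1/4$, so it contains one of the large coordinates. These coordinates define a satisfying assignment.

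*Running time.* For fixed $q$ the number of clauses is polynomial in $\nu$, so $n=O(2^{\nu/t})$. The instance can be written down in time $n^2(\log n)^{O(1)}$. Run the supposed algorithm for its allotted time, round any output, and test the assignment. This decides $q$-SAT in time $2^{(1-\delta/t)\nu}\nu^{O(1)}$ for every $q$, contrary to SETH. □

Theorem 3 also gives an unconditional limit on lowering the inertia by reformulation.

**Corollary 11.** *Let $1\le t\le\ell$. The least $n$ for which $\{0,1\}^\ell$ is an affine image of the feasible set of an $n$-variable instance with $t(Q)\le t$ satisfies*

$$\frac{t\,2^{\ell/t}}{192}\le n\le2t\,2^{\ell/t}.$$

*Proof.* The feasible points supported in one branch form a convex set, so they have at most one image. Hence $2^\ell\le N(Q)\le2^n$, and $n\ge t$. Theorem 3(i) now gives $2^\ell\le(192n/t)^t$.

For the upper bound, split the $\ell$ coordinates into $t$ balanced groups. Use one multiple choice block per group, with one variable for each assignment of that group. □

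## 7. Numerical example

The example in [3, Section 7] minimizes $v_1^2+2v_2^2-3v_1-v_2$ over $v\in\{0,1\}^2$ under eight linear inequalities. It is modelled there with a matrix $Q$ of rank four. We put instead $v_1=x_2+x_4$, $v_2=x_3+x_4$ and $x_1+\dots+x_4=1$, and use

$$E_4=\begin{pmatrix}0&1&4&9\\1&0&1&4\\4&1&0&1\\9&4&1&0\end{pmatrix},$$

bordered by zeros for the slack variables. The eigenvalues of $E_4$ are $5+\sqrt{41}$, $0$, $5-\sqrt{41}$ and $-10$, so the rank is three. Table 1 lists the four subproblems. The optimum is $v=(1,0)$, the point found in [3].

TABLE 1.

| selected index | $v$ | value |
|---|---|---|
| 1 | $(0,0)$ | infeasible |
| 2 | $(1,0)$ | $-2$ |
| 3 | $(0,1)$ | infeasible |
| 4 | $(1,1)$ | $-1$ |

## 8. Conclusion

For an entrywise nonnegative matrix, each factor $n$ in the number of branches costs one positive and two negative eigenvalues. This gives a polynomial algorithm for $(CQPEC)$ whenever either count is bounded. Under SETH its exponent is optimal up to an additive constant, even with strict complementarity. We have not determined the leading constant in Corollary 7(i) when $k<2p$, nor in Corollary 7(ii) when $3$ does not divide $r$.

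## Annex

*Proof of Lemma 4.* We use induction on $t\ge0$. For the inequality we may assume that $Q$ is pruned and nonempty. Then $t\ge1$ by Lemma 2.

Choose $v$ minimizing $D=|\Gamma(v)|$. Every branch meets $\Gamma(v)$, since otherwise $v$ could be added to it. The branches containing $u$ correspond bijectively to the branches of $Q^u$. By Lemma 2 and induction,

$$N(Q)\le\sum_{u\in\Gamma(v)}N(Q^u)\le\sum_{u\in\Gamma(v)}\Pi^*(n-|\Gamma(u)|,t-1)\le D\,\Pi^*(n-D,t-1)\le\Pi^*(n,t).\tag{7}$$

Now let $N(Q)=\Pi^*(n,t)$ with $t\ge1$ and $n\ge4t$. By Lemma 1(iii), $Q$ is already pruned, and so equality holds throughout (7).

The first equality says that no branch contains two elements of $\Gamma(v)$. Hence all off-diagonal entries on $\Gamma(v)$ are positive. The last equality says that $D$ is a part of the balanced partition. If $t=1$, then $D=n$ and we are done.

If $t\ge2$, then $n-D\ge4(t-1)$. The third equality and Lemma 1(iii) give $|\Gamma(u)|=D$, hence $\Gamma(u)=\Gamma(v)$, for all $u\in\Gamma(v)$. So the block on $\Gamma(v)$ is a direct summand. By the second equality, the induction hypothesis applies to the other summand $Q^v$. □

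*Proof of Lemma 5.* Write $Q=B^TB-C^TC$, where $C$ has $k$ rows, and let $Z=\{x\ge0:x^TQx=0\}$. If $x,y\in Z$ and $Cx=Cy$, then

$$\|B(x-y)\|^2=(x-y)^TQ(x-y)=-2x^TQy\le0.$$

Therefore

$$x,y\in Z,\quad Cx=Cy\quad\Longrightarrow\quad Qx=Qy.\tag{8}$$

This is the device behind Minty's parametrization of monotone sets [8]. We remove the remaining ambiguity by a lexicographic rule.

For $x\ge0$, the fibre $\{y\ge0:Qy=Qx\}$ is compact, because the columns of $Q$ are nonnegative and nonzero. Call $x$ *reduced* if it is the lexicographically smallest point of its fibre. Then $x$ fails to be reduced exactly when some $h\in\ker Q$ has a negative first nonzero coordinate and satisfies $h_i\ge0$ outside $\operatorname{supp}x$. Consequently, if $x$ is reduced, so is every $y\ge0$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$.

The supports of the reduced points of $Z$ thus form a complex $\Sigma$. Every nonnegative vector with support in $\Sigma$ is a reduced point of $Z$. By (8), $C$ is injective on these vectors, so $\Sigma$ is a fan in $\mathbb R^k$.

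Let $I$ be a branch, and let $x$ be the reduced point in the fibre of $e_I$. Since $Q$ is pruned, $Qe_I\ne0$, so $x\ne0$. Also

$$x^TQx=x^TQe_I=e_I^TQe_I=0.$$

Hence $\operatorname{supp}x$ is a nonempty face. By maximality,

$$I=\{i:[Qe_I]_i=0\}=\{i:Q_{ij}=0\text{ for all }j\in\operatorname{supp}x\}.$$

Distinct branches therefore give distinct faces. □

*Proof of Lemma 6.* We use van Kampen's parity of crossings [15] and the anisotropy in characteristic two introduced by Papadakis and Petrotou [11]. These two tools are also combined in [17, Section D.8].

Put $s=\lfloor k/2\rfloor+1$, so that $s\le k\le2s-1\le k+1$. If $n\le2s$, there are at most $4^s\le4^k$ faces. Assume $n\ge2s+1$.

**Step 1: crossings.** Regard the columns $c_1,\dots,c_n$ of $C$ as vectors of $\mathbb R^{2s-1}$. Injectivity shows that each face has at most $k$ elements. It also shows that, for disjoint faces $\sigma$ and $\tau$, the equation

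$$\sum_{i\in\sigma}x_ic_i-\sum_{j\in\tau}x_jc_j=0\tag{9}$$

has no nonzero solution $x\ge0$. By compactness of the simplex, this last property survives small perturbations of the $c_i$. We perturb them and add a vector $c_0$ so that any $2s-1$ of $c_0,\dots,c_n$ are linearly independent.

For disjoint $s$-subsets $\sigma,\tau$ of $[n]$, put $\chi(\sigma,\tau)=1$ if (9) has a positive solution, and $\chi(\sigma,\tau)=0$ otherwise. The function $\chi$ is symmetric, and it vanishes when both sets are faces.

For disjoint sets with $|\sigma|+|\tau|=2s-1$, put $\psi(\sigma,\tau)=1$ if the left side of (9) equals $c_0$ for some positive $x$, and $\psi(\sigma,\tau)=0$ otherwise. We claim that

$$\chi(\sigma,\tau)\equiv\sum_{i\in\sigma}\psi(\sigma\setminus i,\tau)+\sum_{j\in\tau}\psi(\sigma,\tau\setminus j)\pmod2.\tag{10}$$

Indeed, the vectors $x\in\mathbb R^{\sigma\cup\tau}$ for which the left side of (9) equals $c_0$ form a line. Its direction has no zero coordinate, and none of its points has two zero coordinates. The right side of (10) counts its points on the boundary of the orthant. If $\chi(\sigma,\tau)=1$, the line meets the orthant in a ray, and the count is one. Otherwise the intersection is empty or a nondegenerate segment, and the count is zero or two.

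We also claim that every set $S\subseteq[n]$ of size $2s+1$ satisfies

$$\sum_{\{\sigma,\tau\}:\ \sigma\cup\tau\subset S}\chi(\sigma,\tau)\equiv1\pmod2,\tag{11}$$

the sum being over unordered pairs of disjoint $s$-sets.

The linear dependencies among $(c_i)_{i\in S}$ form a plane, and a nonzero dependency has at most one zero coordinate. Take a dependency $y$ without zero coordinates and rotate it through a half turn to $-y$. Each coordinate changes sign once, and these changes occur at different times. The number of positive coordinates starts and ends on opposite sides of $s+\frac12$, so it crosses this value an odd number of times. It does so when coordinate $i$ vanishes if and only if the dependency on $S\setminus i$ has $s$ positive and $s$ negative coefficients. This proves (11).

**Step 2: a quadratic form.** Let $V=(a_{l,j})$ be a $2s\times n$ matrix of indeterminates, and let $K=\mathbb F_2(a_{l,j})$. For a set $U$ of $2s$ columns, write $V_U$ for the corresponding minor. Signs play no role in characteristic two.

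Let $P=K[\xi_1,\dots,\xi_n]$, let $P_s$ be its part of degree $s$, and write $\xi^\sigma=\prod_{i\in\sigma}\xi_i$. For a linear functional $f$ on $P_s$, define

$$\Phi(f)=\sum_{\{\sigma,\tau\}}\chi(\sigma,\tau)\,V_{\sigma\cup\tau}\,f(\xi^\sigma)f(\xi^\tau).$$

Let $f$ and $f'$ be the evaluations at two points $\lambda,\mu\in\ker V$. Then

$$\Phi(f+f')-\Phi(f)-\Phi(f')=\sum_{(\sigma,\tau)}\chi(\sigma,\tau)\,V_{\sigma\cup\tau}\,\lambda^\sigma\mu^\tau=0,\tag{12}$$

where the sum is over ordered pairs. To see that it vanishes, substitute (10). For $|\sigma'|=s-1$ and $|\tau|=s$, the coefficient of $\psi(\sigma',\tau)$ is

$$\lambda^{\sigma'}\mu^\tau\sum_{i\notin\sigma'\cup\tau}\lambda_iV_{\sigma'\cup\tau\cup i}.$$

The inner sum is the determinant formed by $V\lambda=0$ and the columns in $\sigma'\cup\tau$, so it is zero. The other terms vanish in the same way because $V\mu=0$.

For $|S|=2s+1$, let $f_S$ be the evaluation at the point with coordinates $V_{S\setminus i}$ for $i\in S$, and $0$ elsewhere. This point lies in $\ker V$ by Cramer's rule. Every pair counted in (11) contributes

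$$D_S=\prod_{i\in S}V_{S\setminus i}$$

to $\Phi(f_S)$, and all other pairs contribute zero. Hence $\Phi(f_S)=D_S$. By (12), for all $\gamma_S\in K$,

$$\Phi\Big(\sum_S\gamma_Sf_S\Big)=\sum_S\gamma_S^2D_S.\tag{13}$$

**Step 3: anisotropy.** There are $\binom{n-s-1}s$ subsets of $\{2,\dots,n-1\}$ of size $s$ without consecutive elements. For each of them choose one set $S=\{j_1<\dots<j_{2s+1}\}\subseteq[n]$ for which it equals $\{j_2,j_4,\dots,j_{2s}\}$. Let $\mathcal S$ be the family of chosen sets.

Order the monomials in the $a_{l,j}$ lexicographically, reading $V$ row by row. The leading monomial of a minor is then its diagonal product. So the leading monomial of $D_S$ is

$$\prod_{l=1}^{2s+1}a_{l,j_l}^{\,2s+1-l}\;a_{l-1,j_l}^{\,l-1},$$

where factors with exponent zero are omitted. Odd exponents occur exactly in the columns $j_2,j_4,\dots,j_{2s}$.

Multiplication by the square of a nonzero polynomial does not change these parities. After clearing denominators, the nonzero terms $\gamma_S^2D_S$ with $S\in\mathcal S$ therefore have distinct leading monomials. By (13),

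$$\Phi\Big(\sum_{S\in\mathcal S}\gamma_Sf_S\Big)\ne0\quad\text{unless all }\gamma_S=0.\tag{14}$$

Let $\theta_l=\sum_ja_{l,j}\xi_j$ for $1\le l\le2s$. The quotient $P/(\theta)$ is a polynomial ring in $n-2s$ variables, so its part of degree $s$ has dimension $\binom{n-s-1}s=|\mathcal S|$. The functionals $f_S$, $S\in\mathcal S$, vanish on $(\theta)\cap P_s$, and they are linearly independent by (14). They are thus a basis of the functionals vanishing there. By (14) again, $\Phi(f)\ne0$ for every nonzero such functional $f$.

**Step 4: counting.** Let $R$ be the quotient of $P$ by the monomials whose support is not a face. A linear functional on $(R/\theta R)_s$ lifts to a functional $f$ on $P_s$ that vanishes on $(\theta)\cap P_s$ and on $\xi^\sigma$ for every non-face $\sigma$ of size $s$. Whenever $\chi(\sigma,\tau)=1$, one of the two sets is a non-face. So $\Phi(f)=0$, and Step 3 gives $f=0$.

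Hence $R/\theta R$ vanishes in degree $s$, and so in all higher degrees. As it is a quotient of $P/(\theta)$, its dimension is at most

$$\binom{n-2s+s-1}{s-1}\le\binom n{s-1}.$$

Homogeneous lifts of a basis of $R/\theta R$ generate $R$ as a module over $K[\theta_1,\dots,\theta_{2s}]$, by induction on the degree. In each degree up to $k$ there are at most $\binom{k+2s-1}k$ monomials in the $\theta_l$. Therefore

$$\dim R_k\le\binom{k+2s-1}k\binom n{s-1}\le\binom{2k+1}k\binom n{s-1}\le4^k\binom n{\lfloor k/2\rfloor}.$$

Every nonempty face has at most $k$ elements, so it is the support of a monomial of degree $k$. These monomials are linearly independent in $R_k$, which proves the lemma. □
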